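# Lifted Facets and Complete Descriptions for Capacitated Network Design with Multicast Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Bley showed that the facets of a single commodity's spanner polytope and the non-trivial facets of a single edge's capacity polyhedron remain facets of the multicast network design polyhedron. We strengthen these theorems and determine when they give all facets.

In the first part of the paper we prove both theorems for arbitrary families of admissible routings, and show that they produce exactly the facets with at most one capacity variable. We also combine edge capacity facets with suitable Steiner facets to obtain facets of the dominant with many capacity variables.

In the second part we characterize the instances in which the lifted facets describe the whole polyhedron. The characterization holds on every two-connected graph that is not series-parallel, for any number of commodities and arbitrary terminals and demands. It holds on all two-connected graphs if there are two commodities. It can be checked in polynomial time, and within its range an incomplete description always misses a facet with two or three capacity variables.

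**Keywords:** Capacitated Network Design, Steiner Tree Packing, Facets, Complete Descriptions

**Mathematics Subject Classification (2020):** 90C57, 90C27, 90B10

## 1 Introduction

A multicast commodity asks for a connected subgraph joining its terminals, and its demand must be reserved on every edge of that subgraph. Capacity is bought in integer units, so commodities that share an edge may fill each other's unused capacity.

Bienstock and Bley [BB00] introduced the polyhedron $\mathcal P_u$ of this problem and gave two lifting theorems for two-connected graphs. Every facet of the spanner polytope of one commodity defines a facet of $\mathcal P_u$ (their Theorem 4.3). So does every non-trivial facet of the capacity polyhedron $\mathcal P_Y$ of one edge (their Theorem 5.3). These theorems do not say which facets are still missing, or whether any are.

For unicast traffic, $\mathcal P_Y$ has been studied in [AR02, vHKvdLS02, BMPU16, CCYD20]; see [GDE25] for recent work. In particular, van Hoesel et al. [vHKvdLS02] give conditions under which its facets lift to the network loading polytope. For splittable flows, facets associated with a cut are derived and lifted in [Ata02, RKOW11]. We know of no earlier characterization of the instances in which lifted edge and commodity facets suffice.

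In the first part of this paper we extend the lifting theorems. Theorem 3.1 proves them, with a converse, for arbitrary routing families. This carries the edge capacity theorem over to packings of Steiner trees. Theorem 4.1 turns any non-trivial facet of $\mathcal P_Y$ into facets of the dominant of $\mathcal P_u$ that involve a set of edges, for instance any non-empty proper subset of a minimal cut separating all terminal sets.

The second part contains the main result, Theorem 5.3. On two-connected graphs that are not series-parallel, the lifted facets describe $\mathcal P_u$ in exactly three situations:

- no capacity can ever be saved by sharing;
- exactly two commodities interact, they have the same terminals, and the non-terminals form series-parallel networks between pairs of terminals;
- one commodity interacts with several others in a star pattern, and the terminals satisfy a local condition at each vertex.

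In every other case there is a facet with two or three capacity variables. The theorem also covers series-parallel graphs, unless three or more commodities interact and at most two of their terminals have degree above two.

Several ingredients are known. Gluing polytopes along a common binary variable is a standard device, see [CP16]. The case of two commodities whose terminals are all the vertices is essentially the matroid intersection structure of recoverable robust spanning trees [HKZ16, LPT19], and the complementation of one matroid in Lemma 5.7 appears in [LPT19]. The parity obstructions of Section 6 are analogous to the odd cycles of the Boolean quadric polytope [Pad89].

## 2 The Problem

Let $G=(V,E)$ be a loopless two-connected graph with $|V|\ge3$. Parallel edges are allowed. Each commodity $k\in\mathcal N=\{1,\dots,N\}$ has a terminal set $T^k\subseteq V$ with $|T^k|\ge2$ and a rational demand $d^k>0$. A **spanner** for $k$ is an edge set connecting $T^k$. A **Steiner tree** is a minimal spanner.

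**Definition 2.1** *For non-empty sets $X^1,\dots,X^N\subseteq\{0,1\}^E$ let*
$$\mathcal P(X)=\operatorname{conv}\Big\{(y,x)\ \Big|\ x^k\in X^k\ (k\in\mathcal N),\ y\in\mathbb Z^E,\ y_e\ge\sum_k d^kx^k_e\ (e\in E)\Big\}.$$
*We write $\mathcal P_u$ if the $X^k$ are the incidence vectors of all spanners, and $\mathcal P_u^*$ if they are those of all Steiner trees.*

Let $SP^k$ be the convex hull of the spanners for $k$, and let
$$\mathcal P_Y=\operatorname{conv}\Big\{(\eta,\xi)\in\mathbb Z\times\{0,1\}^{\mathcal N}\ \Big|\ \eta\ge\sum_kd^k\xi^k\Big\}.$$
With $x_e=(x_e^k)_{k\in\mathcal N}$, the two lifting theorems give the relaxation
$$\mathcal L=\{(y,x)\mid x^k\in SP^k\ (k\in\mathcal N),\ (y_e,x_e)\in\mathcal P_Y\ (e\in E)\}\supseteq\mathcal P_u .$$

The recession cone of $\mathcal P(X)$ is generated by the unit vectors of the $y_e$. Hence the $y$-coefficients of a facet, written as a $\ge$-inequality, are non-negative and unique up to scaling. The $y_e$ with positive coefficient are its **capacity variables**.

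We write $E(W)$ for the edges inside $W$, $[W,W']$ for the edges between $W$ and $W'$, and $\delta(v)$ for the edges at $v$. A **branch vertex** has degree at least three. We use two elementary facts:

- If $v\notin T$ and $|T|\ge2$, there is a **fan** from $v$ to $T$: two paths that share only $v$, end at distinct vertices of $T$, and meet $T$ only there.
- Disjoint connected vertex sets whose union meets every component of a graph can be **extended** to a partition of its vertices into connected sets.

A **series-parallel network** with two poles is built from single edges by series and parallel compositions. We call $G$ series-parallel if it is such a network for some poles. This is equivalent to $G$ having no $K_4$ minor [Duf65].

**Definition 2.2** *$G$ is **series-parallel over** $T$ if every component $C$ of $G-T$ has exactly two neighbors in $T$, and the edges meeting $C$ form a series-parallel network with these two poles. These networks and the single edges of $E(T)$ are the **links**. The **skeleton** is the graph on $T$ with one edge for each link.*

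## 3 Basic Polyhedral Results

In this section the families $X^k$ are arbitrary. Let $\mathcal N_e$ be the set of those $k$ for which $x^k_e$ takes both values on $X^k$. Let $b_e$ be the total demand of the commodities with $x_e^k=1$ throughout $X^k$. The polyhedron
$$Y_e=\operatorname{conv}\Big\{(\eta,\xi)\in\mathbb Z\times\{0,1\}^{\mathcal N_e}\ \Big|\ \eta\ge b_e+\sum_{k\in\mathcal N_e}d^k\xi^k\Big\}$$
is full-dimensional. A facet of $Y_e$ is **non-trivial** if it involves $\eta$. The other facets are the bounds on $\xi$.

**Theorem 3.1**

*(i) The facets of $\mathcal P(X)$ without capacity variables are exactly those defined by the facets of the polytopes $\operatorname{conv}X^k$.*

*(ii) The facets of $\mathcal P(X)$ whose only capacity variable is $y_e$ are exactly those defined by the non-trivial facets of $Y_e$.*

**Proof.** (i) The projection of $\mathcal P(X)$ onto $x$ is $\prod_k\operatorname{conv}X^k$, and all unit vectors of $y$ are recession directions. So a valid inequality in $x$ alone defines faces of equal codimension in $\mathcal P(X)$ and in this product.

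(ii) Let $\Phi$ be the face of $\mathcal P(X)$ defined by a non-trivial facet of $Y_e$. Every integer point $(\eta,\xi)$ of that facet extends to a point of $\Phi$: take any $x^k\in X^k$ that agree with $\xi$ at $e$, and large $y_f$ for $f\ne e$. Thus $\Phi$ is non-empty, and it is proper because $y_e$ can be increased.

Let $\alpha y+\sum_k\beta^kx^k=\gamma$ hold on $\Phi$. Clearly $\alpha_f=0$ for $f\ne e$. For $k\in\mathcal N_e$, both values of $\xi^k$ occur on the facet of $Y_e$. In the extension above, $x^k$ may be replaced by any vector of $X^k$ with the same coordinate at $e$. Therefore
$$\beta^kx^k=\lambda_kx^k_e+\mu_k\quad\text{on }X^k,$$
with $\lambda_k=0$ for $k\notin\mathcal N_e$. These equations hold on all of $\mathcal P(X)$. Subtracting them leaves an equation in $(\eta,\xi)$ that holds on the facet of $Y_e$, and hence is a multiple of its defining equation. So $\Phi$ is a facet.

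For the converse, suppose that $x^k\in\operatorname{conv}X^k$ for all $k$ and $(y_e,(x^k_e)_{k\in\mathcal N_e})\in Y_e$. Write the latter point as the mean of a random integer point $(\eta,\xi)$ of $Y_e$, and each $x^k$ as the mean of a distribution on $X^k$. Draw $(\eta,\xi)$. Then draw each routing from its distribution, conditioned on having the value $\xi^k$ at $e$ if $k\in\mathcal N_e$. With large capacities on the other edges, this gives a random feasible point whose $(y_e,x)$-part has the prescribed mean.

Thus the stated conditions describe the projection of $\mathcal P(X)$ onto $(y_e,x)$. By Farkas' lemma, a facet whose only capacity variable is $y_e$ is contained in one of the facets already found, and so equals it. By (i), it comes from $Y_e$. □

**Corollary 3.2** *Every non-trivial facet of $\mathcal P_Y$ defines a facet of both $\mathcal P_u$ and $\mathcal P^*_u$. Moreover, $\mathcal P_u=\mathcal L$ if and only if no facet of $\mathcal P_u$ has two or more capacity variables.*

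**Proof.** Each edge $e$ lies on a path between two terminals of $k$, and this path extends to a Steiner tree. Another Steiner tree lies in $G-e$. Hence $Y_e=\mathcal P_Y$ in both models. Since $E$ and all sets $E-e$ are spanners, $\mathcal P_u$ is full-dimensional, and the second claim follows from Theorem 3.1. □

It matters here that Theorem 3.1 does not assume full dimension. Contrary to [BB00, Corollary 4.2], $\mathcal P_u^*$ satisfies an equation whenever some $T^k$ equals $V$.

## 4 Product Inequalities

We now pass from one edge to many. Let $\mathcal{DP}_u$ and $D^k$ be the dominants of $\mathcal P_u$ and $SP^k$, obtained by adding the non-negative orthant. For non-negative costs it suffices to optimize over $\mathcal{DP}_u$.

Write a non-trivial facet of $\mathcal P_Y$ as
$$\eta\ge\sum_{k\in M}c_k\xi^k-c_0,\qquad c_k\neq0\ \ (k\in M).\tag{1}$$
Both values of each $\xi^k$ occur on the facet, and lowering $\xi^k$ preserves feasibility. Hence $c_k>0$ for $k\in M$. Also $M\ne\emptyset$, because $\eta\ge0$ is tight only at the origin.

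**Theorem 4.1** *Let (1) define a facet of $\mathcal P_Y$, and let $F\neq\emptyset$ be an edge set such that $E\setminus F$ is a spanner for every commodity. For each $k\in M$ let $a^kx\ge b^k$, with $b^k>0$, define a facet of $D^k$ such that*

- *$a^k_e=1$ for all $e\in F$, and*
- *$a^k(S\setminus F)\ge b^k-1$ for every spanner $S$ for $k$.*

*Then the following inequality defines a facet of $\mathcal{DP}_u$:*
$$y(F)+\sum_{k\in M}c_k\sum_{e\notin F}a^k_ex^k_e\ \ge\ \sum_{k\in M}c_kb^k-c_0 .\tag{2}$$

**Proof.** Consider a feasible solution with spanners $S^k$, and let $I$ be the set of those $k\in M$ whose spanner meets $F$. The number $z_k=b^k-a^k(S^k\setminus F)$ is at most $\min\{1,|S^k\cap F|\}$. Hence
$$y(F)\ge\lceil d(I)\rceil\ge c(I)-c_0\ge\sum_{k\in M}c_kz_k-c_0 .$$
The coefficients in (2) are non-negative, so (2) is valid for $\mathcal{DP}_u$.

Call a spanner $S$ for $k\in M$ tight if $a^k(S)=b^k$. Then $z_k=|S\cap F|\le1$. Every $e\in F$ lies in a tight spanner, since otherwise the facet of $D^k$ would be $x_e=0$. Some tight spanner avoids $F$, since otherwise the facet would be $x(F)=1$, although $E\setminus F$ is a spanner.

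Fix $e\in F$ and an integer point $(\eta,\xi)$ of $\mathcal P_Y$ at which (1) is tight. For $k\in M$ choose a tight spanner that meets $F$ in $\{e\}$ if $\xi^k=1$ and avoids $F$ otherwise. Give the other commodities the spanner $E\setminus F$. Set $y_e=\eta$, set $y=0$ on $F-e$, and make $y$ large elsewhere. This point is feasible and satisfies (2) with equality.

Let $\alpha y+\sum_k\beta^kx^k=\gamma$ hold on the face defined by (2). Its coefficients vanish wherever those of (2) do, because the corresponding unit vectors are recession directions of the face. By the construction above, the value $\beta^k(S)$ of a tight spanner depends only on $S\cap F$. Hence an equation
$$\beta^kx+\sum_{e\in F}\lambda_{k,e}x_e=\mu_k$$
holds for all tight spanners. It is also preserved along the recession directions of the facet of $D^k$, which are the unit vectors with $a^k_e=0$. So it is a multiple $\lambda_k$ of $a^kx=b^k$. It follows that $\beta^k=\lambda_ka^k$ outside $F$, and that $\beta^k(S)=\lambda_k(b^k-|S\cap F|)$ for tight $S$.

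For each $e\in F$, the expression $\alpha_e\eta-\sum_{k\in M}\lambda_k\xi^k$ is now constant on the facet (1). Thus $\lambda_k=\alpha_ec_k$ for all $k\in M$. Since $M\ne\emptyset$, all $\alpha_e$ with $e\in F$ are equal. So the equation is a multiple of (2). □

For $|F|=1$ the condition on $a^k(S\setminus F)$ is automatic. It also holds if $a^kx\ge b^k$ is a Steiner cut inequality whose cut contains $F$.

**Corollary 4.2** *Let $\Delta$ be a cut with connected shores that separates $T^k$ for every $k\in M$, and let $\emptyset\ne F\subsetneq\Delta$. If (1) defines a facet of $\mathcal P_Y$, then*
$$y(F)+\sum_{k\in M}c_k\,x^k(\Delta\setminus F)\ge c(M)-c_0$$
*defines a facet of $\mathcal{DP}_u$.*

**Proof.** The edges inside the shores form a spanner together with any one edge of $\Delta$. Hence $x(\Delta)\ge1$ defines a facet of $D^k$, and Theorem 4.1 applies. □

When (1) is a lifted cover inequality, this is a flow-cut inequality of [BB00, Section 7.2]. Such facets need not be implied by $\mathcal L$. For three demands $\frac12$, the facet $\eta\ge\xi^1+\xi^2+\xi^3-1$ gives $y_e+y_f+\sum_kx^k(\Delta\setminus\{e,f\})\ge2$. But $\mathcal L$ contains a point with $y_e=y_f=\frac34$ in which every commodity has value $\frac12$ on $e$ and $f$ and value $0$ on the rest of $\Delta$.

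## 5 Complete Descriptions

### 5.1 The Characterization

Put $\rho_k=\lceil d^k\rceil-d^k$ and $g(I)=\lfloor\rho(I)\rfloor$ for $I\subseteq\mathcal N$. Then
$$\lceil d(I)\rceil=\sum_{k\in I}\lceil d^k\rceil-g(I),$$
so $g(I)$ is the capacity saved when the commodities in $I$ share an edge.

**Definition 5.1** *A commodity $k$ is **coupled** if $g(J+k)\neq g(J)$ for some $J\subseteq\mathcal N-k$. The set of coupled commodities is $K$.*

We have $g(I)=g(I\cap K)$. Since $g$ vanishes on singletons, $|K|\ne1$.

**Definition 5.2** *The demands form a **star** with center $o$ and non-empty leaf set $\Lambda\subseteq\mathcal N-o$ if*
$$\rho(\mathcal N-o)<1,\qquad\rho(\mathcal N\setminus\Lambda)<1,\qquad\rho_o+\rho_k\ge1\quad(k\in\Lambda).$$

For a star, $g(I)=1$ if $I$ contains the center and a leaf, and $g(I)=0$ otherwise. Thus $K=\Lambda+o$. One demand $0.1$ with up to nine demands $0.9$ is an example. If $|K|=2$, the demands always form a star with one leaf.

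**Theorem 5.3** *Each of the following conditions implies $\mathcal P_u=\mathcal L$.*

*(C1) $K=\emptyset$, that is, $\rho(\mathcal N)<1$.*

*(C2) $|K|=2$, the two coupled commodities have the same terminal set $T$, and $G$ is series-parallel over $T$.*

*(C3) $|K|\ge3$, the demands form a star, and $G$ is not a cycle. Every branch vertex is a terminal of all coupled commodities. Every vertex of degree two is a terminal either of no coupled commodity or of at least two leaves.*

*Conversely, assume*

*(R) $G$ is not series-parallel, or at least three branch vertices are terminals of coupled commodities, or $|K|\le2$.*

*If none of (C1)–(C3) holds, then $\mathcal P_u$ has a facet with two or three capacity variables. In particular, $\mathcal P_u\ne\mathcal L$.*

A simple three-connected graph is not series-parallel, and it is series-parallel over $T$ only for $T=V$. This gives the following special case.

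**Corollary 5.4** *Let $G$ be simple and three-connected. Then $\mathcal P_u=\mathcal L$ if and only if either $\rho(\mathcal N)<1$, or the demands form a star and $T^k=V$ for the center and all leaves.*

We prove sufficiency in this section and the converse in Section 6.

### 5.2 Random Packings

For $p\in[0,1]^{\mathcal N}$ let $\hat g(p)$ be the maximum of $\mathbb E\,g(I)$ over all random sets $I$ with $\Pr(k\in I)=p_k$ for all $k$. Then $(\eta,p)\in\mathcal P_Y$ if and only if
$$\eta\ge\sum_k\lceil d^k\rceil p_k-\hat g(p).\tag{3}$$

A **random packing** is a random tuple of spanners, one for each commodity. Let $x$ be its mean and $I_e$ the set of commodities using $e$. The packing is **optimal at** $e$ if $\mathbb E\,g(I_e)=\hat g(x_e)$.

**Lemma 5.5**

*(i) If every $x\in\prod_kSP^k$ is the mean of a random packing that is optimal at all edges, then $\mathcal P_u=\mathcal L$.*

*(ii) Suppose that $\mathcal P_u$ has no facet with two or three capacity variables, and let $F\subseteq E$ with $|F|\le3$. Then every $x\in\prod_kSP^k$ is the mean of a random packing that is optimal at all edges of $F$.*

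**Proof.** (i) Install the capacities $\lceil d(I_e)\rceil$. Their means are the smallest values allowed by (3).

(ii) Choose $y_e$ minimal in (3) for $e\in F$, and $y_f$ large for $f\notin F$. This point lies in $\mathcal L$, so it satisfies all facets with at most one capacity variable. Every other facet has a positive coefficient at some $y_f$ with $f\notin F$, and is satisfied as well. Hence $(y,x)$ is the mean of a random feasible integer point. For $e\in F$ we get $\mathbb E\lceil d(I_e)\rceil\le y_e$, which is optimality at $e$. □

### 5.3 Sufficiency

Under (C1) we have $g=0$, and every random packing is optimal. Under (C2) or (C3) the demands form a star. Uncoupled commodities do not affect $g$, so their spanners may be drawn in any way with the right mean. We work on the probability space $\Omega=[0,1)$, with finite unions of intervals as events.

Call events $(A_k)_{k\in K}$ **aligned** if the union $U=\bigcup_{k\in\Lambda}A_k$ has probability $\min\{1,\sum_{k\in\Lambda}\Pr A_k\}$ and one of $U$ and $A_o$ contains the other. If the events "$k$ uses $e$" are aligned, then
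$$\mathbb E\,g(I_e)=\Pr(A_o\cap U)=\min\Big\{x_e^o,\sum_{k\in\Lambda}x^k_e\Big\}.\tag{4}$$
No random set with the same marginals does better, so the packing is optimal at $e$.

**Lemma 5.6** *Aligned events can be enlarged to aligned events with any prescribed larger probabilities.*

**Proof.** Enlarge one event at a time. For $A_o$, use up $U\setminus A_o$ before any other points. For a leaf, use up first $A_o\setminus U$, then the rest of $\Omega\setminus U$, and only then points of $U$. □

**Lemma 5.7** *For $k\in K$ let $u^k$ be a point of the spanning tree polytope of a graph $H_k$, and regard the edge sets of these graphs as disjoint. Let $\bar u$ equal $u^k$ on $H_k$ for $k\in\Lambda$, and $1-u^o$ on $H_o$. Let $\mathcal Z$ be a laminar family of sets of edges.*

*Then there are random spanning trees with means $u^k$ whose incidence vector $\bar X$, complemented on $H_o$, always satisfies*
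$$\lfloor\bar u(Z)\rfloor\le\bar X(Z)\le\lceil\bar u(Z)\rceil\qquad(Z\in\mathcal Z).$$
*Suppose that $h_k$ is an edge of $H_k$ for each $k\in K$, and that $\mathcal Z$ contains both $Z=\{h_k\mid k\in\Lambda\}$ and $Z+h_o$. Then the events "$h_k$ is in the tree of $k$" are aligned.*

**Proof.** The point $\bar u$ lies in the base polytope of the direct sum of the graphic matroids of the leaves and the cographic matroid of the center. A matroid base polytope remains integral when integer lower and upper bounds are imposed on a laminar family. Indeed, the tight rank constraints at a vertex are spanned by a chain, and the incidence matrix of two laminar families is totally unimodular ([Edm70], [Sch03, Chapter 41]). This proves the first claim.

For the second, let $Y=\bar X(Z)$, and let $X_o$ indicate that $h_o$ is in the center's tree. Each of $Y$ and $Y-X_o$ takes at most two values, which are consecutive integers. So $\Pr(Y\ge1)=\min\{1,\mathbb EY\}$, and either $Y\ge X_o$ always or $Y\le X_o$ always. □

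Under (C2) and under (C3), $G$ is series-parallel over $T^k$ for every $k\in K$. Let $H_k$ be the skeleton. A Steiner tree for $k$ consists of one pole-to-pole path in each link of a spanning tree of $H_k$.

Every $x^k\in SP^k$ dominates the mean $\varphi^k$ of a random Steiner tree. Let $u^k$ be the mean of the corresponding spanning tree of $H_k$. Adding edges to a spanner gives a spanner. So by Lemmas 5.5(i) and 5.6, it suffices to find random spanners with means $\varphi^k$ that are aligned at every edge.

**Proof of sufficiency of (C2).** There is one leaf, so aligned means nested, and the two skeletons coincide. Lemma 5.7 gives random spanning trees whose two events are nested for every link.

Fix a series-parallel decomposition of each link. For a network $\Gamma$ in it, let $p_k(\Gamma)$ be the probability that the original random Steiner tree of $k$ meets $\Gamma$. Working downwards, we assign to $\Gamma$ nested events $A_k$ of probabilities $p_k(\Gamma)$.

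In a series composition, both parts inherit the events. In a parallel composition of $\Gamma'$ and $\Gamma''$ we have $p_k(\Gamma)=p_k(\Gamma')+p_k(\Gamma'')$. Hence
$$\min_kp_k(\Gamma')+\min_kp_k(\Gamma'')\le\min_kp_k(\Gamma)=\Pr\Big(\bigcap_kA_k\Big).$$
Choose disjoint subevents of $\bigcap_kA_k$ whose probabilities are the two minima on the left. On the first, send both commodities through $\Gamma'$. On the second, send both through $\Gamma''$. Divide the remainder of each $A_k$ between the two parts to obtain the required probabilities. The events of each part are again nested.

Each commodity now uses a pole-to-pole path in every link of its spanning tree. At a single edge $e$, the events are nested and have probabilities $\varphi^k_e$. □

**Proof of sufficiency of (C3).** The edges of $G$ are partitioned into **threads**, which are paths between branch vertices whose inner vertices have degree two. The links of $k$ are subpaths of threads, and we call them segments. A spanning tree of $H_k$ omits at most one segment of each thread. Any random spanning trees with means $u^k$ give Steiner trees with means $\varphi^k$, so it remains to choose $\mathcal Z$ in Lemma 5.7.

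Cut a thread at all inner vertices that are terminals of a coupled commodity. Number the pieces $1,\dots,n$ from left to right. Partition the leaves' segments in this thread into three sets: $Z_i^-$ contains those to the left of piece $i$, $Z_i$ those that include it, and $Z_i^+$ those to its right. Let $\ell_i$ and $r_i$ be the expected numbers of omitted segments in $Z_i^-$ and $Z_i^+$. Then $\ell_1=r_n=0$. Let $i$ be the largest index with $\ell_i\le1$.

*Case 1: $r_i\le1$.* Put into $\mathcal Z$ the sets $Z_i^-$, $Z_i^+$ and $Z_i$, and the set obtained from $Z_i$ by adding the center's segment that includes piece $i$. The events on piece $i$ are then aligned, and at most one segment of $Z_i^-$ is ever omitted.

If $i>1$, the left end of piece $i$ is a terminal of two leaves. All their segments to its left belong to $Z_i^-$. So in every outcome, one of these two leaves uses all pieces to the left of $i$. The same argument applies on the right.

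*Case 2: $r_i>1$.* Then $i<n$ and $\ell_{i+1}>1$. Put the disjoint sets $Z_{i+1}^-$ and $Z_i^+$ into $\mathcal Z$. Let $v$ be the vertex between pieces $i$ and $i+1$. In every outcome some leaf omits a segment to the left of $v$, and therefore uses all edges of the thread to the right of $v$. Likewise, some leaf uses all edges to the left of $v$.

Sets from different threads are disjoint, so $\mathcal Z$ is laminar. Each edge either is aligned by Lemma 5.7 or has $U=\Omega$, in which case it is aligned too. □

## 6 Joint Facets

Throughout this section we assume that $K\ne\emptyset$ and that $\mathcal P_u$ has no facet with two or three capacity variables. Under (R), we derive (C2) or (C3). Each step exhibits a half-integral $x$ that would contradict Lemma 5.5(ii). Uncoupled commodities always receive the spanner $E$.

### 6.1 Exchanges, Bypasses and Splits

We use two kinds of points of $SP^k$. In both, $S$ is an edge set that contains none of the named edges.

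- An **exchange on $b,c$** is $\chi^S+\frac12(\chi^b+\chi^c)$, where $S+b$ and $S+c$ are spanners but $S$ is not. A random spanner with this mean uses at least one of $b,c$, and one on average. So it always uses exactly one.
- A **bypass on $b,c$** is $\chi^S+\frac12(\chi^b+\chi^c+\chi^h)$, where $S+b+c$ and $S+h$ are spanners but $S+b$ and $S+c$ are not. By the same argument, a random spanner with this mean uses exactly one of $b,h$ and exactly one of $c,h$. So it uses both or neither of $b,c$.

For distinct $i,j\in K$ and $J\subseteq K\setminus\{i,j\}$, put
$$\partial_{ij}(J)=g(J+i+j)-g(J+i)-g(J+j)+g(J).$$
We say that $i$ and $j$ **attract** in context $J$ if this number is positive, and **repel** if it is negative.

Suppose that $x^i_e=x^j_e=\frac12$, that $x_e^k=1$ for $k\in J$, and that $x^k_e=0$ for the other coupled commodities. Then $\mathbb E\,g(I_e)$ is a constant plus $\partial_{ij}(J)\Pr(i,j\in I_e)$. Hence, in a packing optimal at $e$, *two attracting commodities use $e$ both or neither, and of two repelling commodities exactly one uses $e$.*

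A **cover** is a minimal set $Q$ with $\rho(Q)\ge1$. It has at least two members, all of which are coupled.

**Lemma 6.1** *The graph on $K$ that joins two commodities if they attract in some context is connected.*

**Proof.** Otherwise partition $K$ into non-empty sets $K_1,K_2$ with no attracting pair between them. For $I_1\subseteq K_1$ and $I_2\subseteq K_2$, the difference $g(I_1\cup I_2)-g(I_1)-g(I_2)$ telescopes into a sum of terms $\partial_{ij}(J)\le0$ with $i\in I_1$ and $j\in I_2$. The floor function is superadditive, so this difference is zero.

Since $g$ depends on both parts, there are covers $Q_1\subseteq K_1$ and $Q_2\subseteq K_2$. Let $i$ maximize $\rho_i$ on $Q_1\cup Q_2$, say $i\in Q_1$, and take $j\in Q_2$. Then $g(Q_2-j+i)\ge1$, while $g(Q_2-j)=g(\{i\})=0$. This is a contradiction. □

For $v\notin T^k$, a **$k$-split at $v$** is a partition of $V-v$ into two connected sets $W_1,W_2$, each containing a terminal of $k$ and a neighbor of $v$. One is obtained by extending the two paths of a fan, with $v$ removed. A split divides $\delta(v)$ into two non-empty classes. For distinct $b,c\in\delta(v)$ we have:

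(a) If a $k$-split puts $b,c$ in different classes, then $k$ has a bypass on $b,c$. Take $S=E(W_1)\cup E(W_2)$ and $h\in[W_1,W_2]$.

(b) If a $k$-split puts $b,c$ in the same class, say $[v,W_2]$, then $k$ has an exchange on $b,c$. Take $S=E(W_1+v)\cup E(W_2)$.

(c) If $v\in T^k$, then $k$ has an exchange on $b,c$. Take $S=E(V-v)$.

We also need Duffin's theorem ([Duf65], see also [Mil06]). Suppose that every edge of a graph lies on a path between the poles $s$ and $t$. Then the graph is a series-parallel network with these poles, unless it contains a **Wheatstone bridge**. This is a subdivision of $K_4$ minus an edge $s't'$, together with disjoint, possibly trivial, paths from $s$ to $s'$ and from $t$ to $t'$ that meet the subdivision only in $s'$ and $t'$.

**Lemma 6.2** *Suppose that for every $v\notin T^k$, all $k$-splits at $v$ divide $\delta(v)$ in the same way. Then $G$ is series-parallel over $T^k$.*

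**Proof.** Let $C$ be a component of $G-T^k$. It has at least two neighbors in $T^k$.

If it has three, some $v\in C$ has three paths to distinct terminals that share only $v$. Extend these paths, without $v$, to a partition $W_1,W_2,W_3$ of $V-v$ into connected sets. As $G-v$ is connected, one part, say $W_2$, is adjacent to both others. The splits $(W_1\cup W_2,W_3)$ and $(W_1,W_2\cup W_3)$ divide $\delta(v)$ differently, a contradiction.

So $C$ has exactly two neighbors $s,t$. By two-connectivity, each edge meeting $C$ lies on an $s$–$t$ path through $C$. Suppose that these edges contain a Wheatstone bridge, and let $u,v\in C$ be its two middle vertices.

After deleting $v$, its three branches give three disjoint paths, ending at $s$, $t$ and $u$. The third can be joined to the first through the $u$–$s'$ branch, or to the second through the $u$–$t'$ branch. Extending in either case gives a split at $v$. Both splits separate the edges of $v$ towards $s'$ and $t'$, but they place the edge towards $u$ differently. This is again a contradiction, and Duffin's theorem completes the proof. □

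### 6.2 The Terminal Sets

**Lemma 6.3** *Every branch vertex is a terminal of all coupled commodities or of none. The graph $G$ is series-parallel over $T^k$ for each $k\in K$. If $|K|=2$, then (C2) holds.*

**Proof.** Let $i,j$ attract in context $J$. Let $v$ be a branch vertex, or any vertex if $|K|=2$. We claim that there are no $b,c\in\delta(v)$ on which $i$ has a bypass and $j$ has an exchange.

Otherwise give $i$ and $j$ these points, give the members of $J$ the spanner $E$, and give the remaining coupled commodities $E\setminus\{b,c\}$. If there are any of the latter, then $v$ has a third edge and this set is a spanner. In a packing optimal at $b$ and $c$, commodities $i$ and $j$ agree on both edges. But $i$ uses both or neither, and $j$ uses exactly one. This proves the claim, which also holds with $i$ and $j$ interchanged.

By (a) and (c), $v$ is a terminal of both $i$ and $j$ or of neither. In the second case, (a) and (b) show that every $i$-split and every $j$-split at $v$ divide $\delta(v)$ in the same way. Hence so do any two $i$-splits. At vertices of degree two this last statement is trivial. Lemmas 6.1 and 6.2 now give all three assertions. □

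### 6.3 Three or More Coupled Commodities

From now on assume $|K|\ge3$ and (R). Let $B$ be the set of branch vertices that are terminals of the coupled commodities.

**Lemma 6.4** *We have $|B|\ge3$, and $G$ is series-parallel over $B$.*

**Proof.** Start with $T=T^k$ for some $k\in K$. Suppose that $|T|\ge3$ and some $r\in T$ has degree two. The two edges at $r$ lie in links whose other poles are distinct, since a common pole would separate $r$ from the remaining terminals. These links form a series composition, so $G$ is series-parallel over $T-r$.

Repeat this step as long as possible. If we reach $|T|=2$, then $G$ is the parallel composition of its links and $|B|\le2$, contrary to (R). So we stop at $T=B$ with $|B|\ge3$. □

**Lemma 6.5** *There is a partition of $V$ into connected sets $V_1,V_2,V_3$, each meeting $B$, with distinct edges*
$$e_1,e_1'\in[V_1,V_3],\qquad e_2,e_2'\in[V_2,V_3],\qquad e_3\in[V_1,V_2].$$

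**Proof.** Contract each component of $G-B$ into whichever of its two neighbors has fewer edges to it, breaking ties arbitrarily, and delete loops. The resulting graph $H$ on $B$ is two-connected. No degree has decreased, so all degrees are at least three. It suffices to find three disjoint connected sets with the required edges in $H$. They can then be pulled back to $G$ and extended.

Since $H$ is not a cycle, two of its vertices $u,w$ are joined by three internally disjoint paths. Enlarge this family of $u$–$w$ paths to a maximal one, with union $\Theta$. Only two vertices of $\Theta$ have degree above two in $\Theta$, so $H\ne\Theta$. Thus $H$ has an ear, that is, a path with distinct ends $p,q$ in $\Theta$ and otherwise outside it.

By maximality, one end, say $p$, is an inner vertex of a path $P$ of the family. Interchanging $u$ and $w$ if necessary, we may assume that $q$ is not on the $u$–$p$ subpath of $P$. Let $V_1=\{u\}$. Let $V_2$ consist of this subpath without $u$, together with the inner vertices of the ear. Let $V_3$ be the rest of $\Theta$.

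The other paths of the family give two edges in $[V_1,V_3]$. The path $P$ and the ear give two edges in $[V_2,V_3]$. The first edge of $P$ lies in $[V_1,V_2]$. □

**Lemma 6.6** *The demands form a star.*

**Proof.** Let $S$ be the set of edges inside the parts of Lemma 6.5. We exclude two configurations.

*A cover $Q$ with at least three members.* Let $F=\{e_1,e_2,e_3\}$. Assign the three pairs of edges of $F$ to three members of $Q$. Each of them receives the exchange on its pair whose fixed part is $S$ plus the third edge of $F$. The rest of $Q$ receives $E$. All other coupled commodities receive $E\setminus F$, which is connected through $e_1'$ and $e_2'$. At each edge of $F$, exactly two coupled commodities are fractional. They attract, because their context is the rest of $Q$.

*Three commodities, any two of which form a cover.* Let $F=\{e_1,e_1',e_2\}$. Assign the three pairs of edges of $F$ to these commodities. Each receives the exchange on its pair with fixed part $S+e_3$. All other coupled commodities receive $E\setminus F$, which is connected through $e_2'$ and $e_3$. At each edge of $F$, exactly two coupled commodities are fractional, and they attract in the empty context.

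In both cases, take a packing that is optimal on $F$. In every outcome, the two fractional commodities at an edge of $F$ agree on a value in $\{0,1\}$. The exchanges force these three values to be pairwise different, which is impossible.

So all covers are pairs, and no three of them form a triangle. Let $o$ maximize $\rho_o$. A cover $\{i,j\}$ avoiding $o$ would form a triangle with $\{o,i\}$ and $\{o,j\}$. Hence every cover contains $o$, and $\Lambda=\{k\ne o\mid\rho_o+\rho_k\ge1\}$ satisfies Definition 5.2. □

The star has at least two leaves. The center and a leaf attract in the empty context, and two leaves repel in context $\{o\}$.

**Lemma 6.7** *Every branch vertex belongs to $B$.*

**Proof.** Suppose that a branch vertex $v$ lies in a component $C$ of $G-B$, with neighbors $s,t$. By Lemma 6.3, $v$ is a terminal of no coupled commodity. Choose $r\in B\setminus\{s,t\}$.

A fan from $v$ to $\{s,t\}$ stays in $C\cup\{s,t\}$, and a fan from $r$ to $\{s,t\}$ avoids $C$. Together they form a cycle. Deleting $v$ and $r$ from it leaves two paths, one containing $s$ and the other $t$.

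Every vertex of $G-\{v,r\}$ can reach $\{s,t\}$ in that graph. For vertices in $C$ use the connectivity of $G-v$, and for the others that of $G-r$. So the two paths extend to a partition of $V\setminus\{v,r\}$ into two connected sets, both adjacent to $v$ and to $r$.

The vertex $r$ has at least three edges and is not adjacent to $v$. So two of its edges, $h$ and $h'$, lead to the same set. Add $r$ to the other set. This gives a split $(W_1,W_2)$ at $v$ for all coupled commodities, with $h,h'\in[W_1,W_2]$. Since $v$ is a branch vertex, we may name the parts so that there are distinct edges $a\in[v,W_1]$ and $b,c\in[v,W_2]$.

Let $S=E(W_1)\cup E(W_2)$, and let $i,j$ be two leaves. Assign

- to $o$ the exchange on $b,h$ with fixed part $S+a$;
- to $i$ the bypass on $a,b$ with fixed part $S$ and third edge $h'$;
- to $j$ the exchange on $a,h$ with fixed part $S+c$;
- to all other leaves the spanner $S+c+h'$.

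Take a packing that is optimal at $a$, $b$ and $h$. Then $o$ and $i$ agree on $b$, and $o$ and $j$ agree on $h$. Therefore
$$i\text{ uses }a\iff i\text{ uses }b\iff o\text{ uses }b\iff o\text{ avoids }h\iff j\text{ avoids }h\iff j\text{ uses }a .$$
But $i$ and $j$ repel at $a$, a contradiction. □

**Proof of the converse in Theorem 5.3.** For $|K|=2$ use Lemma 6.3. For $|K|\ge3$, the graph is not a cycle by Lemma 6.4. By Lemmas 6.6 and 6.7, only the condition on vertices of degree two remains.

Let $\delta(v)=\{b,c\}$, and suppose that $v$ is a terminal of some coupled commodity but of at most one leaf. Choose a leaf $i$ with $v\notin T^i$, and give it a bypass on $b,c$.

If $v$ is a terminal of a leaf $j$, give $j$ an exchange on $b,c$ and give $E$ to the center. Otherwise $v\in T^o$, and we give the center an exchange on $b,c$. All remaining leaves receive $E\setminus\{b,c\}$, which is a spanner because $v$ is not one of their terminals.

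The two fractional commodities repel on both edges in the first case, and attract on both in the second. Take a packing optimal at $b$ and $c$. Since $i$ uses both or neither of these edges, so does the other commodity. This contradicts its exchange. Hence (C3) holds. □

## 7 Computational Issues

Conditions (C1)–(C3) can be tested in polynomial time. One tries each commodity as the center of a star, and the leaves are then determined. If a star is found, $K$ is known. If there is none, (C2) and (C3) fail. Series-parallel networks are recognized by series and parallel reductions.

Under (C2) or (C3), Lemma 5.6 and equation (4) determine $\hat g$. Thus $\mathcal P_u$ is described by the conditions $x^k\in SP^k$ and two inequalities per edge:
$$y_e\ge\sum_k\lceil d^k\rceil x^k_e-x^o_e,\qquad y_e\ge\sum_k\lceil d^k\rceil x^k_e-\sum_{k\in\Lambda}x^k_e .$$

Assumption (R) cannot simply be dropped. Let $G$ be a cycle, and take $N\ge3$ commodities with $T^k=V$ and $\sum_kd^k\le1$. These demands are all coupled and do not form a star. The points of $\mathcal L$ satisfy $y_e\ge\max_kx^k_e$ and $\sum_e(1-x_e^k)\le1$.

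Choose disjoint events, one of probability $\min_k(1-x^k_e)$ for each edge $e$, on which all commodities omit $e$. On the rest of $\Omega$, let each commodity omit single edges so as to reach its mean. The expected capacity needed on $e$ is then $\max_kx_e^k$, so $\mathcal P_u=\mathcal L$. The instances outside (R) are not classified here.
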